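# The Exact Order of Successor Feature Transfer across Dissimilar Environments with Smoothed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer with successor features evaluates source policies in a target environment and combines them by generalised policy improvement (GPI). Abdolshah et al. (2021) bound the loss caused by a change of dynamics by the product of a dynamics distance and a value distance. We show that this bound fails in the worst case, and we find what replaces it when rewards carry independent Gaussian noise of scale $\sigma\le1$.

We consider finite MDPs with a fixed discount and a bounded number of actions per state. Optimal action values of source and target differ by at most $\eta\le\sigma$, and the evaluation error is $\varepsilon\le\sigma$. If the target is specified before the noise is drawn, GPI over $N$ sources with independent symmetric value errors has worst-case expected loss
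$$\Theta\big(2^{-N}\eta^3/\sigma^2+\eta^4/\sigma^3+\varepsilon^2/\sigma\big),$$
with constants independent of the number of states. Two policies derived from one source remove the cubic term. No fixed-size library computed from that source removes the quartic term. If the noise is instead placed in the source, and the target is then chosen within total variation $\kappa$, the best library of any fixed size loses $\Theta(\kappa\eta+\eta^3/\sigma^2)$ under exact evaluation.

## 1 Introduction

A reinforcement learning (RL) agent that has solved one environment should need little further work to act well in a similar one. Successor features (Dayan, 1993; Barreto et al., 2017) provide a standard way to reuse such solutions. The agent stores a library of policies, estimates their action values in the new environment, and takes the action with the best estimate. This rule is called GPI.

Several guarantees are available. Barreto et al. (2017; 2018) bound the loss linearly in the change of reward and in the evaluation error. Nikulski et al. (2026) allow the dynamics to change within a linear family and again obtain a first-order bound. Abdolshah et al. (2021) treat source successor features as noisy measurements of those of the target and estimate the latter with Gaussian Processes. Their bound is unusual because it multiplies the distance between the dynamics by a distance between value functions. It therefore asserts a second-order loss. We give a five-state counterexample.

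The counterexample needs nearly tied actions, and better rates are known when near ties are rare. Farahmand (2011) and Hu et al. (2021) assume a margin condition, under which a greedy policy can lose as little as the square of its value error. Puterman & Brumelle (1979) analyse policy improvement as a Newton step under regularity assumptions. Chapman et al. (2025) approximate a policy's values to second order, given derivatives of the environment. These results do not determine what a library of source policies achieves. *This leaves open the order of the transfer loss when ties cannot be planted, and how far more sources can raise it.*

We answer both questions in the smoothed model of Spielman & Teng (2004), applied to the rewards. Our upper bounds allow arbitrary transitions, including cycles, and assume no margin or mixing condition. Our contributions, for a fixed discount and a bounded number of actions, are:

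- Upper bounds for smoothed targets, showing that one nearby source gives third order and that adding one companion policy gives fourth order;
- Matching lower bounds, including a fourth-order barrier for every fixed-size library computed from the source, which also covers local decision rules other than GPI; and
- Matching bounds for a smoothed source and a target chosen afterwards, where a product of the two distances is the correct dependence on the dynamics.

## 2 Background

### 2.1 Reinforcement Learning

An environment is a finite MDP with discount $\gamma\in(0,1)$ and at most $A\ge2$ actions per state. Put $H=1/(1-\gamma)$. We call a pair $z=(s,a)$ an action, with reward $r(z)$ and next-state distribution $P_z$. Policies are deterministic and stationary unless stated otherwise.

Fix an optimal policy $\pi^*$, with transition matrix $P_*$. The *gap* of an action and the *loss* of a policy are
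$$g(s,a)=V^*(s)-Q^*(s,a),\qquad e^\pi=V^*-V^\pi .$$
They satisfy
$$e^\pi(s)=g(s,\pi(s))+\gamma P_{(s,\pi(s))}e^\pi. \tag{1}$$
An *alternative* is an action not used by $\pi^*$. It is *$x$-critical* if its gap is at most $x$. An alternative used by a policy is a *mistake* of that policy.

Throughout, $C$ denotes constants depending only on $\gamma$ and $A$, and $c>0$ denotes constants depending only on $\gamma$.

### 2.2 Successor Features

If $r(z)=\phi(z)^{\mathrm T}\mathbf w$, then $Q^\mu(z)=\psi^\mu(z)^{\mathrm T}\mathbf w$. Here the successor feature $\psi^\mu(z)$ is the expected discounted sum of features obtained by playing $z$ and then following $\mu$. For one-hot features it is the discounted occupancy measure, which determines $\psi^\mu(z)$ for every other $\phi$.

Given a library $\Pi$ and estimates $\tilde Q^\mu$ of its values in the target, the GPI policy is
$$\pi(s)\in\arg\max_a\max_{\mu\in\Pi}\tilde Q^\mu(s,a).$$
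The estimates are *$\varepsilon$-accurate* if $\|\tilde Q^\mu-Q^\mu\|_\infty\le\varepsilon$ for all $\mu\in\Pi$. They may come from a Gaussian Process or any other estimator.

## 3 Method

Sources and target share their states and actions, and may differ in both dynamics and rewards. Quantities without a subscript belong to the target. A source $\mathbf S$ is *within $\eta$* of the target if
$$\|Q^*_{\mathbf S}-Q^*\|_\infty\le\eta .$$
This is a first-order distance. If corresponding transition rows differ by at most $\kappa$ in total variation, Bellman contraction allows $\eta=H(\|r_{\mathbf S}-r\|_\infty+2\gamma\kappa\|V^*_{\mathbf S}\|_\infty)$.

An environment is *smoothed* if its dynamics and mean rewards $\bar r$ are fixed and
$$r(z)=\bar r(z)+\sigma\xi_z,\qquad 0<\sigma\le1,$$
where the $\xi_z$ are independent standard Gaussians. The noise is drawn once and becomes part of the environment. Appending it as one feature preserves the linear form of the reward.

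We call $\mathbf S_1,\dots,\mathbf S_N$ *noisy sources* if, given the target, the tables $Q^*_{\mathbf S_j}-Q^*$ are independent and each has the same law as its negative. Entries within one table may be dependent. This is an action-value version of the centred noise model of Abdolshah et al. (2021).

A second policy can also be built from a single source, without further learning.

**Algorithm 1: Companion Policy**

1. **Input:** $Q^*_{\mathbf S}$, a source-optimal policy $\mu$, and the radius $\eta$.
2. At each state $s$, find the best action $b\ne\mu(s)$ according to $Q^*_{\mathbf S}$.
3. If $b$ exists and $Q^*_{\mathbf S}(s,b)\ge V^*_{\mathbf S}(s)-2\eta$, set $\mu'(s)=b$. Otherwise set $\mu'(s)=\mu(s)$.
4. **Output:** the companion $\mu'$.

### 3.1 Theoretical Analysis

We establish (1) an upper bound governed by the probability that library policies make a common mistake; (2) its sharpness for noisy sources; (3) a fourth-order barrier; and (4) the exact rate when the target can react to the noise. Full proofs are in the supplementary materials.

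An alternative is *shared* by a set of policies if all of them use it.

#### Theorem 1

Let the target be smoothed, with $\eta>0$ and $0\le\varepsilon\le\sigma$. The library and estimates may be random and may depend on $\xi$. Let $\mathcal L$ be a nonempty subset of the library. Let $\mathcal E$ be an event on which the estimates are $\varepsilon$-accurate and $\|e^\mu\|_\infty\le4H\eta$ for all $\mu\in\mathcal L$. Suppose that every alternative $z$ satisfies
$$\Pr(\mathcal E\text{ holds and }z\text{ is shared by }\mathcal L\mid\xi)\le\beta .$$
Then, for every fixed state $s_0$, GPI satisfies
$$\mathbb E\big[e^\pi(s_0)\mathbf 1_{\mathcal E}\big]\le C\Big(\beta\frac{\eta^3}{\sigma^2}+\frac{\eta^4}{\sigma^3}+\frac{\varepsilon^2}{\sigma}\Big). \tag{2}$$

The last term is the known action-gap effect. The cubic term arises because, with exact evaluation, GPI resolves an isolated near tie correctly. A mistake requires a second near tie that distorts the values at the first. Such pairs have probability of order $(\eta/\sigma)^2$ and cost order $\eta$.

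If neither action of a pair is shared, GPI also resolves the pair, even when each state leads back to the other. What remains is the combined effect of at least two further near ties, and this has fourth order.

#### Corollary 1

Let the target be smoothed and $\varepsilon\le\sigma$. Let $\mathcal E$ be the event that the estimates are $\varepsilon$-accurate and the sources named below are within $\eta$. Then (2) holds with the following values.

| The library contains | $\beta$ |
|---|---|
| an optimal policy of one source | $1$ |
| optimal policies of $N$ noisy sources | $2^{-N}$ |
| an optimal policy of one source and its companion | $0$ |

**Proof:** On $\mathcal E$, source and target gaps differ by at most $2\eta$. All actions of the listed policies therefore have target gap at most $4\eta$, and (1) bounds their loss by $4H\eta$.

A noisy source uses an alternative $(s,a)$ only if its value error there strictly exceeds its value error at $(s,\pi^*(s))$. By symmetry this has conditional probability at most $1/2$. Independence gives the second row.

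If $\mu(s)\ne\pi^*(s)$ on $\mathcal E$, then $\pi^*(s)$ has source gap at most $2\eta$. Hence $\mu'(s)\ne\mu(s)$, which gives the third row. ∎

#### Theorem 2

For all $\gamma$, $N\ge1$, $0<\eta\le\sigma$ and $0\le\varepsilon\le\sigma$, there are a smoothed target with at most two actions per state, a state $o$, $N$ noisy sources within $\eta$, and $\varepsilon$-accurate estimates such that GPI over the source-optimal policies has
$$\mathbb E\,e^\pi(o)\ge c\Big(2^{-N}\frac{\eta^3}{\sigma^2}+\frac{\eta^4}{\sigma^3}+\frac{\varepsilon^2}{\sigma}\Big).$$

Thus each noisy source halves the cubic term. Beyond about $\log_2(\sigma/\eta)$ sources, the worst-case loss changes by at most a constant factor.

One might hope to do better by designing the library or by replacing GPI. A *local rule* chooses its action at $s$, possibly at random, from the whole source environment and from estimates of the target occupancy measures $\psi^\mu(s,a)$, for all $a$ and all library policies $\mu$.

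#### Theorem 3

Fix $\gamma$, $N\ge1$, $0<\eta\le\sigma$ and an arbitrarily small $\varepsilon_0>0$. There is a smoothed source, with at most two actions per state and a state $o$, that has the following property.

Let a library of at most $N$ policies be computed from the source. These policies may be randomised and history dependent. Let $\pi$ be given either by GPI with exact values or by any local rule. Then there is a target, with the source's rewards and with dynamics independent of $\xi$, such that
$$\mathbb E\big[e^\pi(o)\,\mathbf 1\{\|Q^*_{\mathbf S}-Q^*\|_\infty\le\eta\}\big]\ge c\,\frac{\eta^4}{\sigma^3}.$$
For a local rule, this holds for some estimates with $\ell_1$ error at most $\varepsilon_0$.

The number of states depends on $N$ and $\varepsilon_0$, but $c$ does not. Algorithm 1 is therefore optimal in the worst case, up to a constant, among libraries of any fixed size. The theorem does not cover methods that plan again over the whole target.

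#### Theorem 4

Let the source be smoothed, let $0<\eta\le\sigma$ and $0\le\kappa\le1$, and let GPI use exact values. Let $\mathcal N$ be the set of all targets within $\eta$ of the realised source whose transition rows are within total variation $\kappa$ of its rows.

(a) If the library contains the source-optimal policy, then for every fixed $s_0$,
$$\mathbb E\sup_{\mathcal T\in\mathcal N}e^\pi_{\mathcal T}(s_0)\le C\Big(\kappa\eta+\frac{\eta^3}{\sigma^2}\Big).$$

(b) For every $N$, there are a smoothed source with at most two actions per state and a state $s_0$ such that, for every library of at most $N$ policies computed from the source, this expectation is at least $c(\kappa\eta+\eta^3/\sigma^2)$.

A product of dynamics distance and value distance, the form proposed by Abdolshah et al. (2021), is thus correct in this model up to a cubic term. It appears because a target chosen after the noise can divert probability $\kappa$ to a rare cluster of ties.

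## 4 Examples

### 4.1 The Fan

All lower bounds use one environment, the *fan of width $n$*.

- Two absorbing states $+$ and $-$ each have one action, with mean rewards $1$ and $-1$. All other mean rewards are zero.
- An *exit* is an action leading to $+$ or $-$ with equal probability.
- The root $o$ has an exit, $\mathsf{stop}$, and an action $\mathsf{go}$ that leads uniformly to $u_1,\dots,u_n$.
- Each $u_l$ has two exits, numbered 1 and 2.

To *tilt* an exit by $t$ is to make it lead to $+$ with probability $1/2+t$. This changes its value by $\gamma Ht(r_+-r_-)$.

### 4.2 Failure of the Product Bound without Smoothing

For equal rewards and a source-optimal policy $\mu$, Theorem 1 of Abdolshah et al. (2021) asserts
$$Q^*(z)-Q^\mu(z)\le\gamma H^2\|P_z-P_{\mathbf S,z}\|_2\Big(\|V^*-V^*_{\mathbf S}\|_2+\|V^*_{\mathbf S}-\max_aQ^\mu(\cdot,a)\|_2\Big). \tag{3}$$
With exact evaluation, their Theorem 2 gives the same right side for GPI.

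Take the fan of width one without noise, and add a state $s_0$ whose only action leads to $o$. Let $0<\kappa\le1/2$ and $D=2\gamma H\kappa$. Set $r(u_1,1)=-D/2$ and $r(o,\mathsf{go})=-\gamma D/4$. This is the source. The target tilts exit 1 by $\kappa$.

The policy $\mu$ stops at $o$ and takes exit 2 at $u_1$. In the target,
$$Q^*(o,\mathsf{go})=\gamma D/4,\qquad Q^\mu(o,\mathsf{go})=-\gamma D/4,\qquad Q^*(o,\mathsf{stop})=0.$$
Hence GPI also stops, and both policies lose $\gamma^3H\kappa/2$ at the action of $s_0$.

The transition distance in (3) is at most $\sqrt2\kappa$, and each value distance is at most $\sqrt5D$. The right side is therefore $O(\kappa^2)$, even after maximising over $z$. Both assertions fail for small $\kappa$. The invalid step in their proof bounds $|P_zV-P_{\mathbf S,z}V_{\mathbf S}|$ by $|(P_z-P_{\mathbf S,z})(V-V_{\mathbf S})|$.

## 5 Conclusion

For a smoothed target and exact evaluation, transfer by GPI has third order with one nearby source and fourth order once a companion is added. No fixed-size library computed from the source does better in the worst case. When the target is chosen after seeing a smoothed source, the product of the two distances is unavoidable.

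We have not optimised the dependence on $H$ and $A$. The quartic lower bounds use transitions with large support, and the best order under bounded branching remains open.

## 6 Supplementary Materials

### 6.1 Proofs of the Upper Bounds

We first record a form of the GPI theorem of Barreto et al. (2017). Let $U(s)=\max_{a}\max_{\mu\in\Pi}Q^\mu(s,a)$. Since $V^\mu\le U$ for each $\mu$, accuracy of the estimates gives
$$U(s)\le r(s,\pi(s))+\gamma P_{(s,\pi(s))}U+2\varepsilon .$$
Iterating gives $V^\pi\ge U-2H\varepsilon$. As $U(s)\ge Q^\mu(s,\pi^*(s))$, we obtain
$$e^\pi\le\gamma P_*e^\mu+2H\varepsilon\qquad\text{for all }\mu\in\Pi. \tag{4}$$
Also, iterating (1) up to the first mistake of $\pi$ gives
$$e^\pi(s_0)\le\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi^*}\big[e^\pi(s_t)\mathbf 1\{\pi(s_t)\ne\pi^*(s_t)\}\big]. \tag{5}$$

The first lemma is deterministic.

#### Lemma 1

Let the estimates be $\varepsilon$-accurate. Suppose that the GPI policy $\pi$ and all members of a nonempty set $\mathcal L\subseteq\Pi$ have loss at most $x$ everywhere. Let $z=(s,\pi(s))$ be a mistake. Let either $F=\{z\}$, or $F=\{z,z'\}$ where $z'$ is another alternative and neither $z$ nor $z'$ is shared by $\mathcal L$.

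Let $X$ be the set of states having an $x$-critical action outside $F$, and let $\tau$ be its hitting time. Let $p$ be the maximum over $\mu\in\mathcal L$ of $\mathbb E\gamma^\tau$ for the trajectory that starts at $s$, plays $\pi^*(s)$, and then follows $\mu$. Then
$$e^\pi(s)\le Hxp+2H^2\varepsilon .$$

**Proof:** If $s\in X$, then $p=1$ and the claim is immediate. Assume $s\notin X$. For a policy $\nu$, define the stopped loss
$$\hat e^\nu(v)=\mathbb E^\nu_v\sum_{t<\tau}\gamma^tg(s_t,a_t).$$
It depends only on the set $M(\nu)$ of mistakes that $\nu$ makes outside $X$. By (1), all mistakes of $\pi$ and of members of $\mathcal L$ are $x$-critical. For these policies, $M(\nu)\subseteq F$.

We use two facts.

(i) If $M(\nu)\ne\emptyset$, then $\hat e^\nu$ attains its maximum at the state of an action in $M(\nu)$. Indeed, at every other state it equals either $0$ or $\gamma P_*\hat e^\nu$.

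(ii) Correcting a mistake at a state $v$ that maximises $\hat e^\nu$ does not increase the stopped loss anywhere. Indeed, $\gamma P_*\hat e^\nu(v)\le\hat e^\nu(v)$. The monotone evaluation operator of the corrected policy therefore maps $\hat e^\nu$ below itself, and we iterate this operator.

We claim that some $\mu\in\mathcal L$ satisfies
$$\|\hat e^\mu\|_\infty\le\hat e^\pi(s). \tag{6}$$
This is clear if some member has $M(\mu)=\emptyset$, so assume that none does. Then some member $\mu_1$ has $M(\mu_1)=\{z\}$: any member if $F=\{z\}$, and a member avoiding $z'$ otherwise. If $M(\pi)=\{z\}$, then (i) gives (6) for $\mu_1$.

In the remaining case, $M(\pi)=\{z,z'\}$, with $z'$ at a state $u\ne s$. A member $\mu_2$ avoiding $z$ has $M(\mu_2)=\{z'\}$. By (i), $\hat e^\pi$ is maximised at $s$ or at $u$.

- If it is maximised at $s$, then (ii) gives $\hat e^{\mu_2}\le\hat e^\pi\le\hat e^\pi(s)$.
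- If it is maximised at $u$, then (ii) gives $\hat e^{\mu_1}\le\hat e^\pi$. By (i), $\|\hat e^{\mu_1}\|_\infty=\hat e^{\mu_1}(s)\le\hat e^\pi(s)$.

This proves (6). For this $\mu$, we have $e^\mu(v)-\hat e^\mu(v)\le x\,\mathbb E^\mu_v\gamma^\tau$ at every $v$, so $\gamma P_*(e^\mu-\hat e^\mu)(s)\le xp$. Combining (4), (6) and $\hat e^\pi\le e^\pi$ gives
$$e^\pi(s)\le\gamma e^\pi(s)+xp+2H\varepsilon .$$
Rearranging completes the proof. ∎

The next lemma views each gap as the distance of a reward from a threshold. This device is used for reduced costs by Frieze & Sorkin (2007) and by Loff & Skomra (2024).

#### Lemma 2

A smoothed environment almost surely has a unique optimal policy. Let $\mathcal F$ be the sigma-field generated by $\pi^*$ and the rewards of its actions. Given $\mathcal F$, the gaps of the alternatives are independent. Each $g(z)$ has conditional density at most $K_z/\sigma$, where $K_z$ is $\mathcal F$-measurable and $K_z\le1+|\xi_z|$.

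Moreover, for every fixed nonempty set $Z$ of actions and $j\in\{1,2,3\}$,
$$\mathbb E\max_{z\in Z}(1+|\xi_z|)^j\le\big(6\sqrt{3+\log|Z|}\big)^j. \tag{7}$$

**Proof:** Fix a policy $\nu$ and condition on the rewards of its actions. This determines $V^\nu$. The policy is optimal exactly when every other action $z=(s,a)$ satisfies
$$\xi_z\le t_z:=\big(V^\nu(s)-\gamma P_zV^\nu-\bar r(z)\big)/\sigma .$$
Equalities have probability zero, which proves uniqueness.

These constraints concern separate independent variables, so conditioning on them preserves independence. We then have $g(z)=\sigma(t_z-\xi_z)$. With $\varphi$ and $\Phi$ the Gaussian density and distribution function, $g(z)/\sigma$ has density $\varphi(t_z-v)/\Phi(t_z)$ at $v\ge0$. This is at most $1$ if $t_z\ge0$. By the Mills ratio bound it is at most $1+|t_z|$ if $t_z<0$. Take $K_z=1+\max(0,-t_z)$, which is at most $1+|\xi_z|$ because $\xi_z\le t_z$.

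For (7), put $q=3+\log|Z|$. The $L^q$ norm of the maximum is at most $|Z|^{1/q}(1+\sqrt q)\le6\sqrt q$. ∎

We now sample transitions in advance. An *array* $\omega$ consists of states $\omega_t(z)\sim P_z$, independent over times $t$ and actions $z$, and independent of everything else. Playing $z$ at time $t$ leads to $\omega_t(z)$.

A path is *admissible* if it uses only optimal and $x$-critical actions. Let $R_x(s,T)$ be the set of $x$-critical actions at states that admissible paths from $s$ reach within $T$ steps.

#### Lemma 3

In a smoothed environment, for $j\in\{1,2\}$,
$$\Pr_{\xi,\omega}\big(|R_x(s,T)|\ge j\big)\le\big(C(T+1)^3x/\sigma\big)^j .$$

**Proof:** Fix $\omega$. Order $R_x(s,T)$ by the earliest time at which an admissible path reaches each action's state. Every critical action used on such an earliest path comes earlier in this order.

Hence the state of the first element is reached by following $\pi^*$ from $s$. The state of the second is reached either in the same way, or by playing the first element at some time and then following $\pi^*$. Each of these two elements therefore has a *code* consisting of:

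- the last critical action used, if any, and the time of that use;
- the arrival time; and
- the label of the element among the actions at its state.

There are at most $2A(T+1)^2$ codes per element. For fixed codes, the decoded actions are functions of $\pi^*$.

Let $Z$ be the set of all actions at states reachable from $s$ within $T$ steps in $\omega$. It does not depend on $\xi$, and $|Z|\le2A^{T+1}$. Fix $j$ codes and condition on $\mathcal F$. By Lemma 2, the probability that they decode to distinct $x$-critical actions in $Z$ is at most
$$(x/\sigma)^j\,\mathbb E\max_{z\in Z}(1+|\xi_z|)^j\le\big(C\sqrt{T+1}\,x/\sigma\big)^j .$$
Sum over the codes and average over $\omega$. ∎

#### Proof of Theorem 1

Put $x=4H\eta+2H\varepsilon$ and $\lambda=2Hx$. By (4), the loss assumptions of Lemma 1 hold on $\mathcal E$. Let $G$ be an independent geometric variable with $\Pr(G\ge t)=\gamma^t$ for $t\ge0$.

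For an alternative $z=(s,a)$, let $R_z$ be the set $R_x(s,G)\setminus\{z\}$, computed with $z$ declared critical whatever its gap. Define
$$p_z=\Pr_{\omega,G}(R_z\ne\emptyset),\qquad q_z=\min_{z'}\Pr_{\omega,G}(R_z\not\subseteq\{z'\}),$$
where $z'$ ranges over all alternatives. From now on $z'$ denotes the first minimiser in a fixed order. The quantities $p_z$, $q_z$ and $z'$ depend only on $\pi^*$ and on gaps other than $g(z)$.

The trajectories in Lemma 1 are admissible, and $\mathbb E\gamma^\tau=\Pr(\tau\le G)$. So, on $\mathcal E$, a mistake $z=(s,\pi(s))$ satisfies
$$g(z)\le e^\pi(s)\le\max\{4H^2\varepsilon,\ \lambda p_z\}.$$
If neither $z$ nor $z'$ is shared, we may replace $p_z$ by $q_z$. (When $z'=z$, the two are equal.) Consequently, on $\mathcal E$, the quantity $e^\pi(s)\mathbf 1\{\pi(s)\ne\pi^*(s)\}$ is at most the sum, over alternatives $z$ at $s$, of
$$\underbrace{4H^2\varepsilon\,\mathbf 1\{g(z)\le4H^2\varepsilon\}}_{\text{(I)}}+\underbrace{\lambda p_z\,\mathbf 1\{g(z)\le x,\ z\text{ or }z'\text{ shared}\}}_{\text{(II)}}+\underbrace{\lambda q_z\,\mathbf 1\{g(z)\le\lambda q_z\}}_{\text{(III)}} .$$
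We insert this into (5), generating the optimal trajectory $(s_t)$ from an array $\omega$.

**Term (I).** The indicator implies $R_{4H^2\varepsilon}(s_0,t)\ne\emptyset$. By Lemma 3, the total contribution is at most $C\varepsilon^2/\sigma$.

**Term (II).** Given $\xi$, the probability that $\mathcal E$ holds and $z$ or $z'$ is shared is at most $2\beta$. Compute $R_z$ from the part of $\omega$ starting at time $t$, which is independent of $s_t$. If $z$ is critical and $R_z\ne\emptyset$, then $|R_x(s_0,t+G)|\ge2$. By Lemma 3, the total contribution is at most
$$2A\beta\lambda\sum_t\gamma^t\,\mathbb E\big(C(t+G+1)^3x/\sigma\big)^2\le C\beta x^3/\sigma^2 .$$

**Term (III).** Fix $t$ and a label $a$, and put $z=(s_t,a)$. All expectations in this step are restricted to the event that $z$ is an alternative. Condition on $\omega$, $\mathcal F$ and all gaps except $g(z)$. This fixes $q_z$, so Lemma 2 gives
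$$\mathbb E\,\text{(III)}\le\frac{\lambda^2}{\sigma}\,\mathbb E[K_zq_z^2]. \tag{8}$$

Generate two copies $R'$ and $R''$ of $R_z$ from fresh arrays and fresh geometric variables $G'$ and $G''$. Given the environment and $z$, the set $R'$ is nonempty with probability $p_z\ge q_z$. Given a chosen element of $R'$, the set $R''$ contains a different element with probability at least $q_z$. Hence
$$q_z^2\le\Pr\big(|R'\cup R''|\ge2\mid\xi,z\big). \tag{9}$$

Now fix the three arrays, $G'$ and $G''$, and put $T=t+G'+G''$. List $R'$ and then $R''$, each in the order of Lemma 3, and take the first two distinct entries. Each has a code as in that lemma, with two changes: the code names its array, and the last critical action used may be $z$. There are at most $(6A(T+1)^2)^2$ pairs of codes.

Both entries differ from $z$. Together with $z$, they lie in a set of at most $6A^{T+1}$ actions determined by the arrays, $t$, $G'$ and $G''$. For fixed codes, all three actions are $\mathcal F$-measurable. Conditioning on $\mathcal F$ and applying (7) with $j=3$ shows that each pair of codes contributes at most $C(T+1)^{3/2}(x/\sigma)^2$ to
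$$\mathbb E\big[K_z\mathbf 1\{|R'\cup R''|\ge2\}\big].$$
By (8) and (9),
$$\mathbb E\,\text{(III)}\le C\,\mathbb E(t+G'+G''+1)^6\;x^4/\sigma^3 .$$
Summing over $a$ and $t$ with weights $\gamma^t$ gives at most $Cx^4/\sigma^3$.

Finally, $x\le4H(\eta+\varepsilon)$ and $\varepsilon\le\sigma$, and we may assume $\beta\le1$. The three contributions give (2). ∎

#### Proof of Theorem 4(a)

Fix a target in $\mathcal N$, and let $\mu$ be the source-optimal policy. Its actions have target gap at most $2\eta$. By (1) and (4), Lemma 1 applies with $\mathcal L=\{\mu\}$, $F=\{z\}$, $\varepsilon=0$ and $x=2H\eta$. With (5), this gives
$$e^\pi(s_0)\le Hx\sum_t\gamma^t\Pr(B_t).$$
Here the trajectory follows $\pi^*$ at times $0,\dots,t$ and $\mu$ afterwards. The event $B_t$ is that the states visited by time $t+G$ carry at least two distinct $x$-critical actions of the target.

Running the same strategy under the source dynamics changes $\Pr(B_t)$ by at most $\kappa\,\mathbb E(t+G)\le\kappa(t+H)$.

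Put $y=x+2\eta$. Every action with target gap at most $x$ has source gap at most $y$. The strategy is therefore admissible in the source at threshold $y$. Removing one optimal action from each count also shows that every state has at least as many $y$-critical source actions as $x$-critical target actions. Hence
$$\Pr(B_t)\le\kappa(t+H)+\Pr_{\omega,G}\big(|R^{\mathbf S}_y(s_0,t+G)|\ge2\big),$$
where $R^{\mathbf S}$ is computed in the source. The right side does not depend on the target. Take the supremum over $\mathcal N$, then the expectation, and apply Lemma 3. ∎

### 6.2 Proofs of the Lower Bounds

In the smoothed, untilted fan, put
$$\rho=\tfrac12(r_++r_-),\qquad \delta_l=r(u_l,1)-r(u_l,2),\qquad W=Q^*(o,\mathsf{go})-Q^*(o,\mathsf{stop}).$$
The $\delta_l$ are independent centred Gaussians of variance $2\sigma^2$. Direct evaluation gives $W=r(o,\mathsf{go})+Y$, where
$$Y=-r(o,\mathsf{stop})-\gamma\rho+\frac\gamma n\sum_l\max\{r(u_l,1),r(u_l,2)\}.$$

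Let $\mathcal B$ be the event that $|\xi_+|,|\xi_-|\le1/2$ and $|Y|\le10\sigma$. Given the conditions on $\xi_\pm$, we have $\mathbb E|Y|\le4\sigma$. By Markov's inequality, $\Pr(\mathcal B)\ge c$ for every $n$. The event $\mathcal B$ does not involve $r(o,\mathsf{go})$. Thus:

**(D)** Given all other rewards, on $\mathcal B$ the variable $W$ has density at least $c/\sigma$ throughout $[-\sigma,\sigma]$.

#### Proof of Theorem 2

The target is the smoothed fan. For source $j$, draw a fair sign $\zeta_j$. Let $Q_j$ be $Q^*$ with $\zeta_j\eta$ added at every action $(u_l,1)$. For any dynamics $P_j$, the rewards $r_j=Q_j-\gamma P_j\max_aQ_j(\cdot,a)$ make $Q_j$ the optimal action-value function. These are noisy sources within $\eta$.

It suffices to obtain each of the three terms on some instance, since the largest is at least a third of their sum. The first two instances use exact values.

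*Cubic term.* Let $n=1$. Require $\delta_1\in(\eta/2,\eta)$, and require $|\xi|\le1/2$ at $+$, $-$, $(o,\mathsf{stop})$ and $(u_1,2)$. This event has probability at least $c\eta/\sigma$ and implies $\mathcal B$.

With probability $2^{-N}$ all signs are negative. Then every source takes exit 2, so its policy has $Q^\mu(o,\mathsf{go})<Q^*(o,\mathsf{go})-\gamma\eta/2$. By (D), $W\in(\gamma\eta/4,\gamma\eta/2)$ with conditional probability at least $c\eta/\sigma$. In that case GPI stops and loses at least $\gamma\eta/4$.

*Quartic term.* A source with negative sign errs wherever $\delta_l\in(\eta/2,\eta)$. A source with positive sign errs wherever $\delta_l\in(-\eta,-\eta/2)$. With probability tending to one as $n\to\infty$, each interval contains at least a fraction $c\eta/\sigma$ of the $\delta_l$.

Every library policy then has $Q^\mu(o,\mathsf{go})\le Q^*(o,\mathsf{go})-d$, with $d=c\eta^2/\sigma\le\sigma$. For large $n$, (D) shows that this holds together with $W\in(d/2,d)$ with probability at least $cd/\sigma$. In that case GPI stops and loses at least $d/2$.

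*Evaluation term.* Add $\varepsilon$ to every estimate at $(o,\mathsf{stop})$. GPI stops when $W\in(\varepsilon/2,\varepsilon)$. By (D), the expected loss is at least $c\varepsilon^2/\sigma$. ∎

#### Lemma 4

Fix the rewards of the fan, a number $D>0$, and at most $N$ policies. Change the value of each exit $(u_l,1)$ by $\zeta_lD$, where the $\zeta_l$ are independent fair signs. Let $\mu_l$ be the probability that policy $\mu$ takes exit 1 on reaching $u_l$ from $o$. Put
$$m_\mu=\frac1n\sum_l\zeta_l\mu_l,\qquad J=\frac{\gamma}{2n}\sum_l(D-|\delta_l|)_+ .$$
With probability at least $1-(N+1)/\sqrt n$, both of the following hold:

- Every policy has $|m_\mu|\le n^{-1/4}$, and $Q^\mu(o,\mathsf{go})$ changes by at most $Dn^{-1/4}$.
- The value $Q^*(o,\mathsf{go})$ rises by at least $J-Dn^{-1/4}$.

**Proof:** The change for $\mu$ is $\gamma Dm_\mu$, and $m_\mu$ has mean zero and variance at most $1/n$. The change in the optimal value is
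$$\frac\gamma n\sum_l\big[(\delta_l+\zeta_lD)_+-(\delta_l)_+\big].$$
It has mean $J$ and variance at most $D^2/n$. Apply Chebyshev's inequality and a union bound. ∎

By the law of large numbers, there is $d=c\eta^2/\sigma\le\eta/2$ such that, with probability tending to one as $n\to\infty$,
$$J\ge4d\quad\text{for all }D\ge\gamma\eta/3. \tag{10}$$

#### Proof of Theorem 3

The source is the smoothed fan. The target $\mathcal T_\zeta$ tilts each exit $(u_l,1)$ by $\zeta_l\eta/(3H)$. On $\mathcal B$ we have $r_+-r_-\in[1,3]$. The value of that exit therefore changes by $\zeta_lD$ with $D\in[\gamma\eta/3,\gamma\eta]$, and the source is within $\eta$ of the target.

Take $n$ large. By (D), the event that $\mathcal B$ and (10) hold and $W\in(-2d,-d)$ has probability at least $cd/\sigma$. Here $W$ is computed in the source. We may also assume $\eta n^{-1/4}\le\min(d/2,\varepsilon_0)$ and $(N+1)/\sqrt n\le1/2$.

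The library does not depend on $\zeta$. So the conclusion of Lemma 4 holds with conditional probability at least $1/2$. On the combined event:

- In the source, $\mathsf{stop}$ is better than $\mathsf{go}$ by more than $d$.
- In $\mathcal T_\zeta$, $\mathsf{go}$ is better than $\mathsf{stop}$ by more than $d$.
- In $\mathcal T_\zeta$, every library policy still values $\mathsf{go}$ below $\mathsf{stop}$.

Exact GPI therefore stops and loses at least $d$. Averaging over $\zeta$ gives a fixed sign vector with expected loss at least $cd^2/\sigma$ on $\mathcal B$.

Now consider a local rule. Occupancy measures from $(o,\mathsf{stop})$ are the same in both environments. Those from $(o,\mathsf{go})$ differ only at $+$ and $-$, by
$$2\gamma^2H\cdot\frac{\eta}{3H}\,|m_\mu|\le\varepsilon_0$$
in $\ell_1$ on the combined event. At $o$, supply the source's occupancy measures whenever they are all accurate to $\varepsilon_0$, and exact ones otherwise. Supply exact measures at all other states.

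On the combined event, the rule receives the same input at $o$ whether the target is $\mathcal T_\zeta$ or the source itself. Its two losses then sum to at least $d$. Hence one fixed target, either the source or some $\mathcal T_\zeta$, has expected loss at least $cd^2/\sigma$ on $\mathcal B$. This is at least $c\eta^4/\sigma^3$. ∎

#### Proof of Theorem 4(b)

Again we obtain each term on its own instance. Both use the following modification of a fan, with $D=\eta/2$.

Suppose that $|W|\le\eta/2$ and $J\ge4h$ for some $0<h\le\eta/2$. Suppose also that $n>(N+1)^2$ and $Dn^{-1/4}\le h/2$. Choose signs satisfying Lemma 4. Add $\zeta_lD$ to the reward of each $(u_l,1)$, and add $W+h$ to the reward of $\mathsf{stop}$.

Optimal action values change by at most $\eta$. The new value of $\mathsf{stop}$ is $Q^*_{\mathbf S}(o,\mathsf{go})+h$, which exceeds the value of $\mathsf{go}$ under every library policy. The optimal value of $\mathsf{go}$ has risen by at least $3h$. So GPI stops and loses at least $2h$.

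*Cubic term.* Use one wide fan, with $s_0=o$ and $h=d$ from (10). By (D), the conditions on $W$ and $J$ hold with probability at least $c\eta/\sigma$. The expected supremum is at least $cd\eta/\sigma\ge c\eta^3/\sigma^2$.

*Product term.* Put $h=\gamma\eta/20$ and $\theta=\gamma\eta/100$, and fix a width $n$ that meets the conditions above. The source consists of many fans sharing the states $+$ and $-$, and a state $s_0$ whose only action is an exit.

Given $\rho$, each fan independently has positive probability that all rewards at its root and at its states $u_l$ lie within $\theta$ of $\rho$. With enough fans, some fan has this property with probability at least $1/2$. All optimal action values at those states are then within $2\theta$ of $H\rho$. Also $|\delta_l|\le2\theta$, $|W|\le3\theta$, and
$$J\ge\frac\gamma2\Big(\frac\eta2-2\theta\Big)\ge4h .$$

Modify this fan as above. In addition, let the action at $s_0$ lead to its root with probability $\kappa$, and exit otherwise. The optimal value at $s_0$ changes by at most $2\theta+D\le\eta$, so the target lies in $\mathcal N$. The loss at $s_0$ is at least $2\gamma\kappa h\ge c\kappa\eta$. ∎
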